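# The Memory Cost of General Buy Advice in Sequential Ski Rental

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the sequential ski rental problem of Shah and Rajkumar, a learner faces $T$ seasons with $m$ experts who quote the buy cost and $n$ experts who predict the season length. Their algorithm keeps one weight per expert and assumes a buy expert of variance $O(1/T)$. We determine how far this assumption can be relaxed. Suppose only that some pair of experts, one from each set, does as well as their benchmark. Then regret $\tilde O(\sqrt T)$ remains possible with one weight per pair, and we prove that it is impossible with one weight per expert. For $m=n$ and linear memory, the optimal regret is $\tilde\Theta(T)$ with deterministic updates and $\tilde\Theta(\min\{\sqrt{nT},T^{5/6}\})$ with randomized updates. More generally, we give matching bounds, up to logarithmic factors, in terms of $m$, $n$, $T$, the memory and the error of the best buy expert.

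## 1 Introduction

A skier pays one unit per day to rent, or pays $b$ once to buy, and does not know when the season will end. Shah and Rajkumar [1] study a sequence of such seasons in which $b$ is also unknown when the strategy is chosen. They run one copy of Hedge on the buy experts and pass its estimate to the ski experts, who are weighted by a second copy. The regret against the best ski expert who is told the true cost is $O(\sqrt{T\log n})$ plus a lower-order term. The guarantee needs independent unbiased quotes, the best of which has variance $O(1/T)$. More general buy advice is left open.

A quote can lead to good decisions without being accurate. Call the advice *adequate* if some ski expert, fed by some buy expert, does at least as well as the benchmark. On adequate advice, Hedge over all $mn$ pairs has regret $O(\sqrt{T\log mn})$. This gives up the main economy of [1], which is to learn the two sets separately with $m+n$ weights. We show that the loss is unavoidable.

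Let $\gamma$ be the mean squared error of the best buy expert, and let $S\ge m+n$ be the memory in bits. Our contributions are the following.

- **Deterministic updates.** For $S$ up to a constant fraction of $mn$, the optimal regret is $\tilde\Theta(\sqrt T+\min\{\gamma T,F_{\rm det}\})$, where
$$F_{\rm det}=T\sqrt{\frac{m+n}{S}}.$$
At linear memory, no such learner improves on the two-Hedge design by more than logarithmic factors.
- **Randomized updates.** The optimal regret is $\tilde\Theta(\sqrt T+\min\{\gamma T,F_{\rm rand}\})$, where
$$F_{\rm rand}=\min\left\{\sqrt{\frac{mnT}{S}},\ \ T^{3/4}\Big(\frac{m+n}{S}\Big)^{1/4}+T^{5/6}\Big(\frac{mn}{S^2}\Big)^{1/6}\right\}.$$
- **A matching algorithm.** It has regret $\tilde O(\sqrt T+F_{\rm rand})$ against the best pair on every input sequence.

In particular, suppose the memory is nearly linear and $m,n=T^{\Theta(1)}$. Then regret $\tilde O(\sqrt T)$ is possible exactly when $\gamma=\tilde O(T^{-1/2})$.

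As an example, consider a firm that chooses between reserving and renting computing capacity, using many cost models and many demand models. If one cost model is accurate, the firm can score the two kinds separately. If it knows only that some combination works, then no summary of the past that is much smaller than the table of combinations preserves the $\sqrt T$ rate over long horizons.

## 2 Related Work

Ski rental with predictions was studied in [3, 4], and learning the predictions across instances in [5]. These works assume a known buy cost and do not restrict memory.

For $N$ unstructured experts, Srinivas et al. [6] prove a regret lower bound of order $\sqrt{NT/S}$. Peng and Rubinstein [8], improving on [7], match it up to logarithmic factors. They ask whether structured experts or succinct losses allow a better trade-off. Applied to pairs, their algorithm gives $\tilde O(\sqrt T+\sqrt{mnT/S})$, the best previous bound we know for our problem. For $m=n$ and linear memory, this is trivial when $T\le n$. Our bound is always sublinear, and is smaller whenever $T\ll n^{3/2}$.

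Woodruff, Zhang and Zhou [9] prove lower bounds for deterministic learners. Neither [6] nor [9] applies here, because our $mn$ losses are determined by only $O(m+n)$ bits per round.

Our randomized lower bound hides a correlated pair in the advice. Dagan and Shamir [10] prove memory lower bounds for detecting such a pair when the correlation is polynomially small; see [11] for other planted structures. They also observe that storing raw samples helps at larger correlations, and our algorithm uses this idea. We need a detection inequality for all correlations and prove it in the Appendix. It is a tool here and is not among our claimed contributions. The deterministic lower bound uses a different argument.

The algorithm borrows pools of experts [7, 8], a sleeping-experts rule [13, 14], multilevel estimation [15] and perturbed leaders [16]. The season distribution in Section 6 adapts the classical equalizing distribution for ski rental [2].

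## 3 Preliminaries

**Ski-Rental Loss:** Suppose the cost is $b$ and the season lasts $x\ge1$ days. Buying on day $d$ costs $ALG=b+d-1$ if $d\le x$, and $ALG=x$ otherwise. The loss is $(ALG-OPT)/OPT$, where $OPT=\min\{b,x\}$. The loss of a distribution over buy days is its expected loss.

**CostRobust Strategies:** Fix $\lambda\in(0,1)$. The rule of [1] maps a quote $a$ and a prediction $y$ to a distribution over buy days. Here $\operatorname{nint}$ denotes the nearest integer.

- If $y\ge\operatorname{nint}(a)$, then $\Pr(d)\propto(1-\lambda/k)^{k-d}$ on $1\le d\le k=\lfloor\lambda a\rfloor$.
- Otherwise $\Pr(d)\propto(1-1/(\lambda l))^{l-d}$ on $1\le d\le l=\lceil a/\lambda\rceil$.

**Hedge:** With $N$ experts, losses in $[0,1]$ and a known horizon $T$, Hedge has regret at most $\sqrt{(T/2)\ln N}$ [17, Theorem 2.2]. It needs only the experts' cumulative losses.

**Conventions:** We take $m,n,T\ge2$ and set $\Lambda=\lceil\log_2(2mnT)\rceil$. Constants may depend on $\lambda$ and on the largest buy cost $B$. A tilde hides powers of $\Lambda$, in both regret and memory.

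## 4 Problem Setting

### 4.1 Sequential Ski Rental Setup

In round $t$ the learner sees quotes $a^t_1,\dots,a^t_m\in[1/\lambda,B]$ and non-negative integer predictions $y^t_1,\dots,y^t_n$. It chooses any distribution over buy days, which may include never buying. Then the integer cost $b^t\in[1/\lambda,B]$ and the length $x^t$ are revealed. The sequence is fixed in advance, and the learner knows the parameters.

### 4.2 Expert Predictions

The pair $(i,j)$ plays CostRobust$(a_i^t,y_j^t)$ and has total loss $\mathrm{Loss}(i,j)$. The *informed* expert $j$ plays CostRobust$(b^t,y_j^t)$ and has total loss $\mathrm{Loss}(j)$. A sequence is

- *$\gamma$-accurate* if $\sum_t(a_i^t-b^t)^2\le\gamma T$ for some $i$, which is no restriction when $\gamma\ge B^2$;
- *adequate* if $\min_{i,j}\mathrm{Loss}(i,j)\le\min_j\mathrm{Loss}(j)$.

In [1] the best buy expert has variance at most $\delta\epsilon^2/T$, and errors below $\epsilon$ do not change the strategy. By Chebyshev's inequality and a union bound, that advice is adequate with probability at least $1-\delta$.

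The loss of a pair is $O(1)$. It depends only on $b$, $\operatorname{nint}(a)$, $\lfloor\lambda a\rfloor$, $\lceil a/\lambda\rceil$, $\min\{y,B\}$ and $\min\{x,\lceil B/\lambda\rceil\}$. Hence a round can be stored in $O(1)$ bits per expert, and a cumulative loss in $O(\Lambda)$ bits.

### 4.3 Memory

An $S$-bit learner carries a state $M_t\in\{0,1\}^S$ between rounds. Its play is any function of $t$, $M_{t-1}$ and the current advice. The next state is any randomized function of $t$, $M_{t-1}$ and all the data of round $t$. The initial state may be random, and computation is unrestricted.

The learner is *deterministic* if its initial state and updates use no randomness. Its buy day may still be random. The algorithm of [1], run on expected losses, has deterministic updates.

### 4.4 Regret

We keep the benchmark of [1]:
$$R_T=\mathbf E[\text{total loss of the learner}]-\min_j\mathrm{Loss}(j).$$
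On adequate sequences, $R_T$ is at most the regret against the best pair.

## 5 Algorithm

We give three simple learners, then a subroutine, and then the main algorithm.

### 5.1 Three Deterministic Learners

**Theorem 1.** *Let $S\ge m+n$. On adequate $\gamma$-accurate sequences, deterministic learners achieve*

1. *$R_T=O(\gamma T+\sqrt{T\Lambda})$ with $O((m+n)\Lambda)$ bits;*
2. *$R_T=O(\sqrt\Lambda\,(\sqrt T+F_{\rm det}))$ with $O(S)$ bits;*
3. *$R_T=O(\sqrt{T\Lambda})$ with $O(mn\Lambda)$ bits.*

*Proof.* (1) We use the design of [1]. Round every quote to the nearest admissible cost. The accurate expert is then wrong at most $4\gamma T$ times. Run Hedge on the buy experts with loss 1 for a wrong quote, and run Hedge on the informed experts. Combine independent draws from the two. The drawn cost is wrong in $O(\gamma T+\sqrt{T\Lambda})$ rounds in expectation, and each such round adds $O(1)$ to the loss of the second Hedge.

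(2) Run Hedge on pairs and restart it every $\lfloor S/(m+n)\rfloor$ rounds. Store only the rounds since the last restart.

(3) Run Hedge on pairs. ∎

### 5.2 Tracking Subroutine

For the rest of this section, scale the pair losses into $[0,1]$ and round them up to multiples of $1/T$. We only play mixtures of pairs, so this affects the regret by a constant factor and an additive constant.

Partition the pairs into $N$ *blocks*, each a product $I\times I'$ of a set of buy experts and a set of ski experts. Let $L$ be a power of two with $NL\le T$. Let $K$ be the maximum over blocks of
$$\min\{|I||I'|,\ L(|I|+|I'|)\}.$$
A block can be followed for $L$ rounds in $O(K\Lambda)$ bits, by storing either its cumulative losses or its raw rounds.

An *interval* is a set $\{s2^k+1,\dots,(s+1)2^k\}\subseteq[T]$ with $2^k\le L$. There are at most $2T$ intervals, of at most $\Lambda$ different lengths. Let $\mu_g(J)$ be the least loss on $J$ of a pair in block $g$. The *tracker* $(g,J)$ runs Hedge on block $g$ during $J$.

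A master combines the active trackers. A tracker starts with weight $W=1$ and has rate $\eta=1/(2\sqrt{|J|})$. The master mixes the trackers in proportion to $\eta W$. If the master loses $\hat\ell$ and a tracker loses $\ell$, that tracker's weight is multiplied by $1+\eta(\hat\ell-\ell)$. Then $\ln W$ is rounded down to a multiple of $1/T$.

**Theorem 2.** *If the tracker $(g,J)$ is started, the master's loss on $J$ is at most $\mu_g(J)+\phi(J)$, where $\phi(J)=5\Lambda\lceil\sqrt{|J|}\rceil$.*

*Proof.* The active trackers satisfy $\sum\eta W(\hat\ell-\ell)=0$, so updates never increase the total weight. At most $2NT$ trackers are started, so every weight is at most $2NT$. Since $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$,
$$\eta\sum_{t\in J}(\hat\ell^t-\ell^t)-\eta^2|J|-1\le\Lambda.$$
The sum is therefore at most $(2\Lambda+3)\sqrt{|J|}$. The tracker's own regret adds at most $\Lambda\sqrt{|J|}$. ∎

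### 5.3 Block Ski Rental Algorithm

Only a few blocks can be followed at once, so we need a score for each block that can be estimated from short visits. For $|J|=1$, put $\nu_g(J)=\delta_g(J)=\mu_g(J)+\phi(J)$. For an interval with halves $J_1,J_2$, put
$$\nu_g(J)=\min\{\mu_g(J)+\phi(J),\ \nu_g(J_1)+\nu_g(J_2)\},$$
$$\delta_g(J)=\nu_g(J)-\nu_g(J_1)-\nu_g(J_2).$$
Thus $\nu_g(J)=\sum_{J'\subseteq J}\delta_g(J')$. Because $\mu_g(J_1)+\mu_g(J_2)\le\mu_g(J)$, we have $-\phi(J)\le\delta_g(J)\le0$ when $|J|>1$. In all cases,
$$|\delta_g(J)|\le10\Lambda\sqrt{|J|}.\tag{1}$$
The score of block $g$ is $C_g(t)=\sum_{J\subseteq[t]}\delta_g(J)$. Set
$$U=T/\sqrt L,\qquad \omega=40\Lambda^2U,\qquad h=9\omega.$$

> **Algorithm 1: Block Ski Rental**
>
> **Initialization:** Draw independent integers $G_g\ge0$ with $\Pr(G_g\ge k)=2^{-k}$. Set $\hat C_g(0)=0$.
>
> Write $\Psi_g(t)=\hat C_g(t)-hG_g$ and $\Phi(t)=\min_g\Psi_g(t)$. The *pool* is $\mathcal P_t=\{g:\Psi_g(t)\le\Phi(t)+h\}$.
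>
> **For** $t=1,\dots,T$:
> 1. If $\max_gG_g>2\Lambda$ or $|\mathcal P_{t-1}|>16\Lambda$, give up and follow one fixed pair from now on.
> 2. For each interval $J$ starting at $t$, start the trackers $(g,J)$ for all $g\in\mathcal P_{t-1}$. Also draw an independent uniform block $g_J$, the *probe*, and observe it during $J$.
> 3. Play the master's mixture.
> 4. For each interval $J$ ending at $t$, add $N\delta_{g_J}(J)$ to $\hat C_{g_J}$.

**Theorem 3.** *Algorithm 1 uses $O(K\Lambda^3+N\Lambda)$ bits. On every sequence, its expected regret against the best pair is $O(\Lambda^3T/\sqrt L)$.*

*Proof.* **Memory.** At most $16\Lambda^2$ trackers and $\Lambda$ probes are active. A probe stores either its raw rounds, or one loss table and one pending value of $\nu$ for each length. The numbers $\hat C_g$ and $G_g$ take $O(N\Lambda)$ bits.

For the rest of the proof, define $\hat C$ and the pools as if the algorithm never gave up.

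**Estimates.** We have
$$\hat C_g(t)-C_g(t)=\sum_{J\subseteq[t]}(N\mathbf 1[g_J=g]-1)\,\delta_g(J).$$
The terms are independent and centered. By (1) and $NL\le T$, each is at most $10\Lambda U$ in absolute value. Their total variance is at most $100\Lambda^3NT\le100\Lambda^3U^2$. Bernstein's inequality gives $|\hat C_g(t)-C_g(t)|\le\omega$ except with probability $2e^{-2\Lambda}$.

**Pool size.** We may assume $N>16\Lambda$. Fix $t$ and condition on the probes. For $k\in\mathbb Z$, let $Q_k=|\{g:\Psi_g(t)\le kh\}|$. This is a sum of independent indicators, and the law of $G_g$ gives $\mathbf EQ_{k+1}\le2\mathbf EQ_k$.

Take the least $k$ with $\mathbf EQ_k\ge2\Lambda$. Then $\mathbf EQ_{k+1}\le8\Lambda$, so
$$\Pr(Q_k=0)\le e^{-2\Lambda},\qquad \Pr(Q_{k+1}>16\Lambda)\le e^{8(e-1)\Lambda-16\Lambda}\le e^{-2\Lambda}.$$
If $Q_k\ge1$, then $|\mathcal P_t|\le Q_{k+1}$.

Also $\Pr(\max_gG_g>2\Lambda)\le N2^{-2\Lambda}$. By a union bound, with probability $1-O(1/T)$ the algorithm never gives up and all estimates are within $\omega$. The complement contributes $O(1)$ to the regret, so we assume this event.

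**Regret.** By (1), the sum of $|\delta_g(J)|$ over intervals of distinct lengths is at most $35\Lambda\sqrt L\le\omega$. This has three consequences.

First, $C_g$ changes by at most $\omega$ per round. Hence $\Psi_g$ and $\Phi$ change by at most $3\omega$ per round.

Second, summing $\nu_g$ over the maximal intervals of $[T]$ gives
$$C_g(T)\le\mu_g([T])+10\Lambda U+35\Lambda\sqrt L\le\mu_g([T])+\omega.\tag{2}$$

Third, let $A(t)$ be the master's cumulative loss, and suppose $g$ belongs to all of $\mathcal P_s,\dots,\mathcal P_{t-1}$. By Theorem 2 and induction on length, the master loses at most $\nu_g(J)$ on every interval $J\subseteq(s,t]$. The other intervals counted in $C_g(t)-C_g(s)$ contain both $s$ and $s+1$, so they have distinct lengths. Therefore
$$A(t)-A(s)\le C_g(t)-C_g(s)+\omega\le\Psi_g(t)-\Psi_g(s)+3\omega.\tag{3}$$

We now show by induction that $A(t)-\Phi(t)\le2\Lambda h+3\omega$. This holds at $t=0$. For $t\ge1$, let $g$ attain $\Phi(t)$, and let $s$ be least such that $g$ belongs to all of $\mathcal P_s,\dots,\mathcal P_t$. Since $h\ge6\omega$, we have $s<t$. By (3),
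$$A(t)-\Phi(t)\le A(s)-\Psi_g(s)+3\omega.$$
If $s=0$, the right side equals $hG_g+3\omega$. Otherwise $g\notin\mathcal P_{s-1}$, so $\Psi_g(s)\ge\Phi(s)+h-6\omega=\Phi(s)+3\omega$. The right side is then at most $A(s)-\Phi(s)$, which completes the induction.

Finally, $\Phi(T)\le\min_gC_g(T)+\omega$. Together with (2), this bounds the regret by $O(\Lambda\omega)$. ∎

**Corollary 1.** *For $S\ge m+n$, expected regret $O(\Lambda^3(\sqrt T+F_{\rm rand}))$ against the best pair is achievable with $O(S\Lambda^3)$ bits.*

*Proof.* By symmetry assume $m\le n$. Consider two partitions, allowing smaller blocks at the edges.

- Blocks of shape $\lfloor S/n\rfloor\times n$. Their number is $N_1\le\min\{m,1+2mn/S\}$.
- Square blocks of side $\max\{1,\lfloor S/L\rfloor\}$. Their number is $N_2\le(1+2mL/S)(1+2nL/S)$.

Both have $K\le2S$. Use the one with fewer blocks, so that $N\le S$. Let $L$ be the largest power of two not exceeding
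$$L^*=\max\left\{\frac T{N_1},\ \frac14\min\Big\{T,\Big(\frac{ST}n\Big)^{1/2},\Big(\frac{S^2T}{mn}\Big)^{1/3}\Big\}\right\}.$$
Then either $N_1L\le T$, or $N_2L\le L+4nL^2/S+4mnL^3/S^2\le T$. Since $T/\sqrt{L^*}=O(\sqrt T+F_{\rm rand})$, Theorem 3 gives the claim. If $L^*<1$, following any fixed pair suffices. ∎

## 6 Regret Analysis

Our main result is that the learners of Section 5 cannot be improved.

**Theorem 4.** *For every $\lambda\in(0,1)$ and every $B\ge B_0(\lambda)$ there is $c_0>0$ such that the following holds. Let $S\ge m+n$ and $\gamma\ge0$, and consider worst-case regret over adequate $\gamma$-accurate sequences.*

*(a) If $S\le c_0mn$, every deterministic $S$-bit learner has regret*
$$\Omega\big(\Lambda^{-1/2}(\sqrt T+\min\{\gamma T,F_{\rm det}\})\big).$$
*A deterministic learner with $O(S\Lambda)$ bits matches this within a factor $O(\Lambda)$.*

*(b) Every $S$-bit learner has regret*
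$$\Omega\big(\Lambda^{-6}(\sqrt T+\min\{\gamma T,F_{\rm rand}\})\big).$$
*A learner with $O(S\Lambda^3)$ bits matches this within a factor $O(\Lambda^9)$.*

*One may take $B_0(1/2)=5$. In the hard sequences, every quote is within one unit of the true cost.*

The upper bounds follow from Theorem 1 and Corollary 1. The two lower bounds share one environment.

### 6.1 The Environment

Choose an integer $b$ with $\lambda(b-1)>1$ and $\lfloor\lambda b\rfloor=\lfloor\lambda(b+1)\rfloor$. There are infinitely many, since $\lambda<1$. All costs, quotes and predictions will lie in $\{b,b+1\}$.

CostRobust then has only two outputs. It plays *Late* on quote $b+1$ and prediction $b$, and it plays one common strategy, *Early*, in the other three cases. Let $q$ and $q'$ be the probabilities that Early and Late buy on day 1. As $b\to\infty$,
$$bq\to\frac1{e^\lambda-1},\qquad bq'\to\frac1{e^{1/\lambda}-1}.$$
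We can therefore fix $b$ with $q>q'$ and set $B_0=b+1$. For $\lambda=1/2$ and $b=4$, we have $q=3/7$ and $q'\le1/10$.

The *gain* of a strategy is the loss of Early minus its own loss.

**Theorem 5.** *There is $\tau>0$ with the following property. For each cost $p\in\{b,b+1\}$ and sign $z=\pm1$ there is a finitely supported law $\pi_{p,z}$ of the season length under which any strategy that buys on day 1 with probability $f$ has expected gain at most $\tau z(q-f)$. Equality holds for Late.*

*Proof.* Let $D=\lceil(b+1)/\lambda\rceil$. Early and Late both buy by day $D$. Give each $x<D$ probability $p^{-1}(1-1/p)^{x-1}$, and put the remaining mass on $D+p-1$. Buying on day $d\le D$ has expected cost
$$\sum_{s=1}^{d-1}(1-1/p)^{s-1}+p(1-1/p)^{d-1}=p.$$
Buying after day $D$, or never, costs at least as much as buying on day $D$ at every point of the support.

Reweight this law by $\min\{x,p\}$ and normalize it to obtain $\pi_p$. Under $\pi_p$, all days $d\le D$ have the same expected loss $\ell_p$, and no strategy has less. Let $\tau=\min_p\pi_p(1)$ and define the probability law
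$$\pi_{p,z}(x)=\Big(1-\frac{z\tau}{p-1}\Big)\pi_p(x)+\frac{z\tau}{p-1}\mathbf 1[x=1].$$
The loss on a one-day season is $(p-1)f$. So the expected loss is at least $(1-\frac{z\tau}{p-1})\ell_p+\tau zf$, with equality for Early and Late. ∎

Encode a round by signs $w,u_i,v_j$. The cost is $b+\frac{1+w}2$, the quotes are $b+\frac{1+u_i}2$, and the predictions are $b+\frac{1-v_j}2$. Let $\psi$ be one quarter of the gain of Late; it depends only on the cost and the season. Then
$$\text{gain of pair }(i,j)=\psi(1+u_i)(1+v_j),\qquad \text{gain of informed expert }j=\psi(1+w)(1+v_j).$$

The environment has a parameter $\rho\le\min\{\gamma,1\}$. Independently in each round:

1. Draw a uniform sign $z$.
2. If $z=-1$, set $w=-1$ with probability $\rho/2$. In all other cases set $w=1$.
3. Draw the season from $\pi_{p,z}$, where $p$ is the resulting cost.

All losses, including the learner's, are $O(1)$. With $\beta=\tau(q-q')/4$,
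$$\mathbf E[\psi\mid z,w]=\beta z,\qquad \mathbf E[\psi(1+w)]=\beta\rho/2.\tag{4}$$
One buy expert always quotes $b+1$, so her expected total squared error is $\rho T/4$. The other $m-1$ buy experts and the $n$ ski experts form two *sides*. Denote their sizes, in increasing order, by $m_1\le n_1$.

**The term $\sqrt T$.** Take $\rho=0$ and exact quotes. Let one ski expert always have $v_j=1$ and the others $v_j=-1$. Every resulting sequence is adequate and $0$-accurate. The learner's expected gain is at most 0. By Jensen's inequality, the best informed expert has expected gain at least $4\beta\,\mathbf E(\sum_tz^t)_+=\Omega(\sqrt T)$.

It remains to prove regret $\Omega(\rho T)$ for suitable $\rho$. We may assume
$$\rho^2T\ge C_1\Lambda\tag{5}$$
for a large constant $C_1$. Otherwise $\rho T=O(\sqrt{T\Lambda})$, and the bound $\Omega(\sqrt T)$ suffices for Theorem 4.

### 6.2 Deterministic Updates

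We start from useless random advice. We then edit it, one window at a time, so that one pair improves while the learner's state at the end of each window stays the same.

**Theorem 6.** *There are positive constants $c_0,c_2,C_2$ such that the following holds. Suppose $m+n\le S\le c_0mn$, and let $L=\lceil C_2S/n_1\rceil$ and $\rho=\min\{\gamma,c_2/\sqrt L\}$. If (5) holds, every deterministic $S$-bit learner has regret at least $0.3\beta\rho T$ on some adequate $\gamma$-accurate sequence.*

Here $\rho T=\Omega(\min\{\gamma T,F_{\rm det}\})$, so this proves Theorem 4(a).

*Proof.* **The initial sequence.** Let $m_2$ be the largest power of two not exceeding $m_1$. For $c_0$ small in terms of $C_2$, we have $L<m_2$. Index $m_2$ experts of the small side by the group $\mathbb Z_2^{\log_2m_2}$, and let the rest of that side copy one of them. Fix distinct nontrivial characters $\chi_1,\dots,\chi_L$ of this group.

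Split time into windows of length $L$. In round $s$ of a window, expert $i$ of the small side has sign $\chi_s(i)$. The signs of the large side are uniform and independent of everything else.

By (4), every pair has mean total gain 0, and every informed expert has mean total gain at most $\beta\rho T$. Some informed expert has mean total gain at least $\beta\rho T/2$. Indeed, any one will do if the ski experts form the large side, and otherwise the one indexed by the identity will do. The learner's conditional mean gain in each round is at most 0.

Call the sequence *typical* if

- it is $\gamma$-accurate;
- the learner's gain is at most $\beta\rho T/20$;
- every pair and every informed expert has gain within $\beta\rho T/20$ of its mean.

By Azuma's inequality, a union bound and (5), the sequence is typical with probability at least $1-1/T$.

**One window.** Condition on the past and on the costs and seasons in a full window. The signs of the large side form a uniform matrix $V\in\{\pm1\}^{n_1\times L}$. Put two matrices in the same *cell* if they give the same final state, and the same integer parts of the window losses of the learner and of every informed expert. If $H$ is the natural logarithm of the number of cells, then
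$$H\le S+(n+1)\ln O(L).$$
Taking $C_2$ large makes $H/(n_1L)$ smaller than any prescribed constant.

Let $V'$ be an independent uniform member of the cell of $V$. A sign with mean $\mu$ has entropy at most $\ln2-\mu^2/2$. Subadditivity of entropy therefore gives
$$\sum_{j,s}\mathbf E\big(\mathbf E[V_{js}\mid\text{cell}]\big)^2\le2H.$$
Consequently,
$$\sum_{j,s}\psi_s^2\,\mathbf E(V'_{js}-V_{js})^2\ge2n_1\sum_s\psi_s^2-4H\max_s\psi_s^2.$$
Now average over the costs and seasons. Since $\mathbf E\psi_s^2\ge\beta^2$, the right side averages to at least $\beta^2n_1L$ when $C_2$ is large.

Let $e$ be the pair formed by $i$ on the small side and $j$ on the large side. Replacing $V$ by $V'$ changes its gain by
$$\Delta_e=\sum_{s=1}^L\psi_s(1+\chi_s(i))(V'_{js}-V_{js}).$$
The functions $1,\chi_1,\dots,\chi_L$ are orthonormal. So the average of $\Delta_e^2$ over $i$ is at least $\sum_s\psi_s^2(V'_{js}-V_{js})^2$. For $e$ uniform among these $m_2n_1$ pairs, we obtain $\mathbf E\Delta_e^2\ge\beta^2L$.

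Both $V$ and $V'$ are uniform, so $\Delta_e$ is a difference of two Rademacher sums with bounded coefficients. Hence $\mathbf E\Delta_e^4=O(L^2)$. Since $\Delta_e$ is symmetric, Hölder's inequality gives
$$\mathbf E(\Delta_e)_+\ge\frac{(\mathbf E\Delta_e^2)^{3/2}}{2(\mathbf E\Delta_e^4)^{1/2}}\ge c_3\sqrt L,\tag{6}$$
where $c_3>0$ does not depend on $C_2$ or $\rho$.

**Editing.** Set $c_2=\min\{1,c_3/(4\beta)\}$ and $k=\lceil2\beta\rho T/(c_3\sqrt L)\rceil$. By (5) we have $L\le T/2$, and so $kL\le T$. For large $C_1$ and $C_2$ we also have $k\le\beta\rho T/20$.

Given the sequence and $e$, edit each of the first $k$ windows by replacing $V$ with the member of its cell that maximizes the gain of $e$. By induction, the learner's state at every window boundary is unchanged. The total gain of the learner, and that of each informed expert, therefore changes by at most $k$.

By (6), the gain of $e$ rises by at least $2\beta\rho T$ in expectation. The rise is always $O(T)$, so atypical sequences contribute $O(1)$. Hence for some typical sequence and some $e$, the rise is at least $1.5\beta\rho T$.

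After this edit, $e$ has gain at least $1.45\beta\rho T$, and every informed expert has gain at most $1.1\beta\rho T$. The sequence is therefore adequate. To see that it is $\gamma$-accurate, take the accuracy in the definition of a typical sequence to be witnessed by the constant buy expert, which has the same probability bound. Her quotes and the costs are not edited. Finally, the best informed expert has gain at least $0.4\beta\rho T$, while the learner has gain at most $0.1\beta\rho T$. ∎

### 6.3 Randomized Updates

We use the following inequality, which is proved in the Appendix.

**Theorem 7.** *Let $m,n,S\ge1$, $T\ge2$ and $\rho,\varepsilon\in(0,1]$. A randomized $S$-bit algorithm reads independent samples $(u,v)\in\{\pm1\}^m\times\{\pm1\}^n$ in one pass. Let $P_0^t$ be the law of its state after $t\le T$ uniform samples. Let $P_{ij}^t$ be that law when the samples have density $1+\rho u_iv_j$ with respect to the uniform law. Then, for an absolute constant $C$,*
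$$\frac1{mn}\sum_{i,j}\mathrm{TV}(P^t_{ij},P^t_0)\le\varepsilon+\frac1{mn}+\frac{C\Lambda^{10}}{\varepsilon^5}\cdot\frac{\rho^2T}{mn}\Big(S+\rho^2S\min\{m,n,\rho^2S\}\Big).$$

Define
$$\rho_0=\min\left\{\Big(\frac{m_1n_1}{ST}\Big)^{1/2},\ \max\Big\{\Big(\frac{n_1}{ST}\Big)^{1/4},\Big(\frac{m_1n_1}{S^2T}\Big)^{1/6}\Big\}\right\}.$$
Then $\rho_0\le1$ and $\rho_0T=\Theta(F_{\rm rand})$. If $m_1n_1$ is bounded by a constant, then $F_{\rm rand}=O(\sqrt T)$ and we are done. The next statement therefore completes Theorem 4(b).

**Theorem 8.** *Let $\rho=\min\{\gamma,c_4\Lambda^{-5}\rho_0\}$ for a small constant $c_4>0$. Suppose (5) holds and $m_1n_1$ exceeds a large constant. Then every $S$-bit learner has regret $\Omega(\rho T)$ on some adequate $\gamma$-accurate sequence.*

*Proof.* Draw a hidden pair $e=(i^*,j^*)$ uniformly, with one expert from each side. In each round, given $z$, draw $(u,v)$ with density $1+\rho zu_{i^*}v_{j^*}$, independently of $w$ and the season.

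By (4), the hidden pair has mean gain $\beta\rho$ per round. The vector $v$ alone is uniform and independent of $(z,w)$ and the season, so every informed expert has mean gain $\beta\rho/2$. By Hoeffding's inequality and (5), the sequence is adequate and $\gamma$-accurate with probability at least $1-1/T$.

Fix a round $t$. Let $f_M(u,v)$ be the probability that the learner buys on day 1 from state $M$. Let $\hat f_M(i,j)$ be the mean of $f_M(u,v)u_iv_j$ under the uniform law. Bessel's inequality gives $\sum_{i,j}\hat f_M(i,j)^2\le1$. By Theorem 5, the learner's mean gain in this round is at most
$$\tau\,\mathbf E[z(q-f_{M_{t-1}}(u,v))]=-\tau\rho\,\mathbf E\hat f_{M_{t-1}}(e).$$

The sample $(zu,v)$ has the planted law of Theorem 7 and is independent of $z$, $w$ and the season. An algorithm reading such samples can draw those three itself and simulate the learner. Averaging over $e$ and applying Cauchy–Schwarz under $P_0^{t-1}$, we find that the learner's mean gain is at most
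$$\tau\rho\left(\frac1{\sqrt{m_1n_1}}+\frac1{m_1n_1}\sum_e\mathrm{TV}(P_e^{t-1},P_0^{t-1})\right).$$

The definition of $\rho_0$ ensures that
$$\rho_0^2T\big(S+\rho_0^2S\min\{m_1,\rho_0^2S\}\big)\le2m_1n_1.$$
Apply Theorem 7, choosing first $\varepsilon$ and then $c_4$ small. The learner's mean gain is then at most $\beta\rho/4$ per round, so its mean regret is at least $\beta\rho T/4$. Sequences that are inadequate or inaccurate contribute only $O(1)$. ∎

## 7 Conclusion

The guarantee of Shah and Rajkumar extends to all adequate advice if the learner keeps one weight per pair. With one weight per expert and polynomially many experts, it extends to mean squared error about $T^{-1/2}$ and no further. Beyond that point we have determined the optimal regret up to logarithmic factors, and randomized updates improve it polynomially. Our bounds treat $\lambda$ and $B$ as constants and assume that the sequence is fixed in advance. Adaptive adversaries and memory below $m+n$ remain open.

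## Appendix

We prove Theorem 7. The proof truncates likelihood ratios, in the spirit of [12], and uses a dyadic decomposition as in the Rademacher–Menshov inequality.

All expectations are under uniform samples. Intervals are now all the dyadic intervals in $[T]$. Put $\theta=\varepsilon/\Lambda$. We repeatedly use the Markov property: if $Y$ depends on the history up to time $s\le t$, then $\mathbf E[Y\mid M_t]=\mathbf E[\mathbf E[Y\mid M_s]\mid M_t]$.

**Step 1: truncation.** Fix $e=(i,j)$ and write $\xi_t=u_i^tv_j^t$. Define $Z_0=1$ and
$$Z_t=\min\{1+\varepsilon,\ \mathbf E[Z_{t-1}(1+\rho\xi_t)\mid M_t]\}\in[0,2].$$
The likelihood ratio $dP_e^t/dP_0^t$ obeys the same recursion without the minimum, so it is at least $Z_t$. Hence
$$\mathrm{TV}(P_e^t,P_0^t)\le\varepsilon+1-\mathbf EZ_t.$$

For a set $J$ of consecutive rounds, put
$$Y_{J,e}=\rho\sum_{s\in J}Z_{s-1}\xi_s,\qquad X_{J,e}=\mathbf E[Y_{J,e}\mid M_{\max J}].$$
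Let $D_t=\mathbf E[Y_{[t],e}\mid M_t]$ and $V_t=1+D_t-Z_t$. Then $V_0=0$ and $\mathbf EV_t=1-\mathbf EZ_t$. The recursion for $Z_t$ becomes
$$V_t=\max\{D_t-\varepsilon,\ \mathbf E[V_{t-1}\mid M_t]\}.$$

Let $W_t=\mathbf E[\sum_{J\subseteq[t]}(X_{J,e}-\theta)_+\mid M_t]$, where the sum is over intervals. Then $W_t\ge\mathbf E[W_{t-1}\mid M_t]$. Also $W_t\ge D_t-\varepsilon$, because $[t]$ is a disjoint union of at most $\Lambda$ intervals. By induction $V_t\le W_t$, and so
$$\mathrm{TV}(P_e^t,P_0^t)\le\varepsilon+\sum_J\mathbf E(X_{J,e}-\theta)_+.\tag{7}$$
It remains to bound $\Gamma_J=\sum_e\mathbf E(X_{J,e}-\theta)_+$.

**Step 2: short intervals.** Let $L_0=\theta^2/(32\rho^2\Lambda)$. If $|J|\le L_0$, Azuma's inequality gives $\Pr(Y_{J,e}>\theta)\le e^{-4\Lambda}$. Since $|Y_{J,e}|\le2T$, Jensen's inequality gives $\Gamma_J\le2mnTe^{-4\Lambda}$.

**Step 3: long intervals.** The set $A=\{e:X_{J,e}>\theta\}$ is determined by $M_{\max J}$. It therefore belongs to a fixed family of at most $2^S$ sets, and
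$$\Gamma_J=\mathbf E\Big[\sum_{e\in A}Y_{J,e}-\theta|A|\Big].$$

Let $c_e^t\in[0,1]$ be half the value of $Z_{t-1}$ for the pair $e$. For a row $i$ and a fixed nonempty set $F$ of columns, put $\sigma^t_{i,F}=\sum_{j\in F}c^t_{ij}v_j^t$. Given the past, this is subgaussian with variance proxy $|F|$. So the conditional mean of $\exp((\sigma^t_{i,F})^2/(4|F|))$ is at most $\sqrt2$. By Markov's inequality,
$$\sum_{t\in J}(\sigma^t_{i,F})^2\le20\Lambda|F|(|J|+|F|)\tag{8}$$
except with probability $e^{-5|F|\Lambda}$. By a union bound, (8) and its analogue for columns hold for all choices except with probability $4e^{-4\Lambda}$.

Fix a set $A$ in the family and let $\kappa=\min\{m,n,\sqrt{|A|}\}$. Partition $A$ into $A'$, with at most $\kappa$ entries per row, and $A''$, with at most $\kappa$ entries per column. If $\kappa$ equals $m$ or $n$, one part can be all of $A$. Otherwise let $A''$ consist of the rows with more than $\kappa$ entries, of which there are at most $\kappa$.

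Let $A'_i$ be the set of columns used by $A'$ in row $i$. Then
$$\sum_{e\in A'}Y_{J,e}=2\rho\,\Sigma,\qquad \Sigma=\sum_{t\in J}\sum_iu_i^t\sigma^t_{i,A'_i}.$$
Put $Q=\sum_{t\in J}\sum_i(\sigma^t_{i,A'_i})^2$. Under (8), $Q\le\bar Q:=20\Lambda|A|(|J|+\kappa)$. Revealing $v^t$ before $u^t$ shows that $\mathbf E\exp(\zeta\Sigma-\zeta^2Q/2)\le1$ for every real $\zeta$. Hence
$$\Pr\big(\Sigma>\sqrt{10\bar QS\Lambda},\ Q\le\bar Q\big)\le e^{-5S\Lambda}\le2^{-S}e^{-4\Lambda}.$$
The same argument applies to $A''$.

Let $\alpha=3200\Lambda^2\rho^2S$. Except with probability $6e^{-4\Lambda}$, every $A$ in the family satisfies
$$\sum_{e\in A}Y_{J,e}\le\sqrt{\alpha|A|(|J|+\kappa)}\le\frac\theta2|A|+\frac{\alpha(|J|+\kappa)}{2\theta}.$$
Use $|A|\ge\kappa^2$ and maximize over $0\le\kappa\le\min\{m,n\}$. This gives
$$\Gamma_J\le\frac{\alpha|J|}{2\theta}+\min\Big\{\frac{\alpha\min\{m,n\}}{2\theta},\ \frac{\alpha^2}{8\theta^3}\Big\}+12mnTe^{-4\Lambda}.$$

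**Step 4: summation.** The terms containing $e^{-4\Lambda}$ sum to at most 1 over all intervals. There are at most $2T/L_0$ intervals longer than $L_0$, and their total length is at most $\Lambda T$. Substituting $\alpha$, $\theta$ and $L_0$ yields
$$\sum_J\Gamma_J\le1+\frac{C\Lambda^{10}}{\varepsilon^5}\rho^2T\big(S+\rho^2S\min\{m,n,\rho^2S\}\big).$$
Averaging (7) over $e$ completes the proof. ∎
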